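# ERROR BOUNDS FOR HOMOGENEOUS PROGRAMMING UNDER THE SCALING SEPARATION DUALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kalantari's algorithms for *homogeneous programming* (HP) return a unit vector with small objective value. We study how close such a vector must be to an exact solution when the objective is linear or a convex quadratic form. Our setting is the class of cones to which his *Scaling Separation Duality* extends. These are the cones $K\subset\Re^n$ with a $\theta$-normal barrier whose Hessian maps $K$ into its dual. We prove three results.

1. Hyperbolicity cones of degree $\theta$ have Hölder error bounds with exponent $2^{1-\theta}$. This is Sturm's optimal exponent for the semidefinite cone.
2. Cones of the class that are definable in an o-minimal structure have error bounds with exponent $(2\theta)^{-O(\min\{n,\theta\})}$. Semialgebraic examples show that this is optimal, up to the implied constant, when $n\ge3$ and $\theta\geq n^2$ is large.
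3. Without definability no rate can be guaranteed. For every prescribed rate there is a cone of the class, in dimension five and with $\theta$ an absolute constant, that violates it.

**Key words.** homogeneous programming, scaling dualities, error bounds, self-concordance, hyperbolicity cones, o-minimal structures

**AMS subject classifications.** 90C25, 90C22, 90C31, 90C51, 52A20

## 1. Introduction.

Homogeneous programming asks for a nontrivial zero of a homogeneous function $\phi$ in the intersection of a cone $K$ and a subspace $W$. Kalantari [5] gave algorithms that, for $\phi$ compatible with a barrier, find a feasible unit vector $d$ with $\phi(d)\le\epsilon$. The number of Newton steps is logarithmic in $1/\epsilon$. It is natural to try to strengthen this to a guarantee that $d$ is near an exact solution. That requires an *error bound*.

Over general cones there is none, as the epigraph of a very flat convex function shows. But [5] singles out the nonnegative, semidefinite and second-order cones, and proves for them a generalization of Gordan's theorem called the Scaling Separation Duality. These three cones also have Hölder error bounds, with exponents controlled by the barrier parameter. In this paper we ask whether the duality itself, on whatever cone it holds, forces such a bound.

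For *tame* cones, meaning those definable in an o-minimal structure, it does. The exponent can be bounded in terms of the barrier parameter alone. Read in reverse, this is a lower bound: if a tame cone has an instance with no exponent better than $\gamma$, then every barrier that supports the duality has $\theta\ln(2\theta)=\Omega(\ln(1/\gamma))$, whatever the dimension. For hyperbolicity cones we find the exact worst-case exponent. For cones that are not tame, we construct examples in which the duality holds and the error tends to zero arbitrarily slowly along a sequence.

In § 2 we review the semidefinite case and earlier work. The definitions are in § 3, which ends with a summary of the results.

## 2. History and an example over the semidefinite cone.

For a subspace $V$, define the *error function*

$$\mathcal E(\epsilon)=\sup\{\operatorname{dist}(x,K\cap V):x\in K,\ \|x\|\le1,\ \operatorname{dist}(x,V)\le\epsilon\}.$$

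We say that $(K,V)$ *has exponent* $\gamma$ if $\mathcal E(\epsilon)=O(\epsilon^\gamma)$ as $\epsilon\to0$. The implied constant may depend on $K$ and $V$.

Suppose that $\phi$ is linear and nonnegative on $K\cap W$, or that $\phi$ is a convex quadratic form. Let $V$ be the zero set of $\phi$ in $W$. Then a feasible unit vector with $\phi(d)\le\epsilon$ is within $\mathcal E(O(\epsilon))$, respectively $\mathcal E(O(\sqrt\epsilon))$, of the exact solutions.

### 2.1. Sturm's example.

Sturm [17] proved that the cone of $\theta\times\theta$ positive semidefinite matrices always has exponent $2^{1-\theta}$, and that this is best possible.

To see the latter, let $V$ consist of the symmetric matrices supported on the diagonal and the last row and column, with $X_{11}=0$ and $X_{ii}=X_{i-1,\theta}$ for $1<i<\theta$. Then $\dim V=\theta$, and $K\cap V$ is a ray. Take $X_{\theta\theta}=\theta$ and $X_{i\theta}=\epsilon^{2^{-i}}$ for $i<\theta$, and change $X_{11}$ to $\epsilon$. The result is positive semidefinite, so $\mathcal E(\epsilon)=\Omega(\epsilon^{2^{1-\theta}})$.

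### 2.2. Other cones.

Lourenço [9] extended Sturm's theorem to symmetric cones. Lourenço, Roshchina and Saunderson [10] proved a linear error bound for hyperbolicity cones when $V$ is the span of a face. For other subspaces, the explicit exponents that we know of come from general polynomial systems, as in [7], and deteriorate exponentially with the number of variables. A reduction to Sturm's theorem is not available in general, since a recent preprint [14] gives hyperbolicity cones with no semidefinite lift.

Tameness alone does not suffice. The exponential cone is tame and has instances with no Hölder bound [8].

The condition on the Hessian that we use appears in [5, Lemma 7.7]. Nesterov and Tunçel [13, Remark 2] note that it holds for all barriers with negative curvature. Our proofs also borrow Sturm's repeated halving of exponents and the use of multiplicities in [15] and [10]. Barriers are studied on a logarithmic scale, for a different purpose, in [1].

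## 3. Mathematical preliminaries.

Throughout, $E$ is a Euclidean space of dimension $n$. The cone $K\subset E$ is closed, convex and pointed, with nonempty interior $K^\circ$ and dual $K^*$. We write $x\preceq y$ when $y-x\in K$.

### 3.1. Barriers and local norms.

A *$\theta$-normal barrier* is a self-concordant barrier $F$ for $K$ with $F(\lambda x)=F(x)-\theta\ln\lambda$. For $x\in K^\circ$ put

$$g(x)=-\nabla F(x),\qquad \|h\|_x^2=\nabla^2F(x)[h,h],\qquad |h|_x=\min\{\lambda\ge0:\lambda x\pm h\in K\}.$$

The norm $|h|_x$ is nonincreasing in $x$. We use the following standard facts [11, 12]. We have $g(x)\in K^*$, $g(\lambda x)=g(x)/\lambda$, and $\langle g(x),x\rangle=\|x\|_x^2=\theta$. Also,

$$|h|_x\le\|h\|_x\quad(h\in E),\qquad \|h\|_x\le\langle g(x),h\rangle\quad(h\in K).\tag{3.1}$$

If $x\pm u\in K^\circ$ and $\delta=\|u\|_x$, then

$$2\delta-2\ln(1+\delta)\le F(x+u)+F(x-u)-2F(x)\le-2\delta-2\ln(1-\delta),\tag{3.2}$$

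where the upper bound requires $\delta<1$.

### 3.2. Acute barriers: a characterization of the duality.

Let $W$ be a subspace meeting $K^\circ$. Let $\phi$ be convex, homogeneous of positive degree, smooth on $K^\circ\cap W$ and continuous on $K\cap W$. Let $\mu$ be its minimum over the unit vectors of $K\cap W$. For $d\in K^\circ\cap W$, define $u(d)\in W$ by

$$\nabla^2F(d)[u(d),h]=\nabla\phi(d)[h]\qquad(h\in W).$$

In the notation of [5], $u(d)=DP_d\nabla\phi_d(e_d)$, where $D=\nabla^2F(d)^{-1/2}$.

DEFINITION 3.1. *The pair $(K,F)$ satisfies the Scaling Separation Duality if, for all such $W$ and $\phi$, we have $\mu>0$ exactly when $u(d)\in K^\circ$ for some $d$. The barrier $F$ is "acute" if $\nabla^2F(x)[h,k]\ge0$ for all $x\in K^\circ$ and $h,k\in K$.*

PROPOSITION 3.2. *The Scaling Separation Duality holds for $(K,F)$ if and only if $F$ is acute.*

*Proof.* The sufficiency is essentially the argument of [5, § 7]. If $\mu>0$, then the Weak Scaling Duality [5, Theorem 4.2] gives a point with $u(d)=d$. Now let $F$ be acute and $u(d)\in K^\circ$. For nonzero $h\in K\cap W$, the vector $\nabla^2F(d)h$ is a nonzero element of $K^*$, so $\nabla\phi(d)[h]>0$. By convexity $\phi(\lambda h)\to\infty$ as $\lambda\to\infty$. Hence $\phi(h)>0$, and $\mu>0$.

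If $F$ is not acute, choose $d,h\in K^\circ$ and $k\in K$ with $\nabla^2F(d)[h,k]<0$. For $W=E$ and $\phi=\nabla^2F(d)[h,\cdot]$ we get $u(d)=h\in K^\circ$, although $\mu<0$. □

Let $F$ be acute. Integrating the Hessian along a segment gives

$$x\preceq y\ \Longrightarrow\ g(x)-g(y)\in K^*.\tag{3.3}$$

Applying acuteness to the pair $|h|_x\,x\pm h$ gives $\|h\|_x\le\sqrt\theta\,|h|_x$. Acuteness is preserved by sums of barriers and by linear substitutions whose range meets the interior of the cone.

### 3.3. Weights.

A set or function is *tame* if it is definable in an o-minimal expansion of the real field [2]. Semialgebraic sets are tame. A tame function of $t>0$ is $C^1$ and monotone near $0$. If such a function $f$ is positive, then $tf'/f$ has a limit at $0$, possibly infinite, and hence so does $\ln f(t)/\ln t$.

Let $S_\tau\subset K$, $\tau\ge0$, be compact convex sets that contain $0$ and have nonempty interior. Call the family *admissible* if it is tame in the parameter $t=e^{-\tau}$ and

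$$e^{-\sigma}S_\tau\subset S_{\tau+\sigma}\subset S_\tau\qquad(\sigma\ge0).$$

Let $N_\tau$ be the norm with unit ball $S_\tau-S_\tau$, and let $\hat x_\tau$ be the centroid of $S_\tau$. For $p\in S_\tau$ the point $\hat x_\tau-(p-\hat x_\tau)/n$ lies in $S_\tau$. Therefore

$$p\preceq(n+1)\hat x_\tau\quad(p\in S_\tau),\qquad |u|_{\hat x_\tau}\le(n+1)N_\tau(u).\tag{3.4}$$

LEMMA 3.3. (Weight Lemma) *For an admissible family there are finitely many "weights" $w\in[0,1]$ and a decomposition $E=\bigoplus_wE_w$ such that, uniformly in $u=\sum u_w$,*

$$N_\tau(u)=e^{o(\tau)}\sum_we^{w\tau}\|u_w\|\qquad(\tau\to\infty).$$

*Proof.* We use Ruelle's theorem [16, Proposition 1.3], in the following form. Let $A_1,A_2,\dots$ be invertible matrices with $A_{k+1}A_k^{-1}$ bounded, and suppose that $k^{-1}\ln\sigma_i(A_k)$ has a finite limit for each singular value $\sigma_i$. Then $(A_k^TA_k)^{1/2k}$ converges. Moreover, if $u$ is an eigenvector of the limit with eigenvalue $e^w$, then $k^{-1}\ln\|A_ku\|\to w$.

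Let $A_\tau$ be the positive definite matrix for which $\{u:\|A_\tau u\|\le1\}$ is the John ellipsoid of $S_\tau-S_\tau$. Its eigenvalues are tame in $t$. By admissibility, the theorem applies to both $A_k$ and $A_k^{-1}$, and the two limits are inverse to each other. Let $E_w$ be the eigenspace of the first limit for the eigenvalue $e^w$. Since $N_0\le N_\tau\le e^\tau N_0$, we have $w\in[0,1]$.

On $E_w$ we have $\|A_k^{\pm1}u\|\le e^{\pm wk+o(k)}\|u\|$. The upper bound on $N_k$ follows from the triangle inequality. The lower bound follows from $\|u_w\|^2=\langle A_k^{-1}u_w,A_ku\rangle$. Admissibility extends both to real $\tau$. □

In particular,

$$\|p_w\|\le e^{-w\tau+o(\tau)}\qquad(p\in S_\tau).\tag{3.5}$$

### 3.4. Summary of the results.

In § 4 we prove the Hyperbolic Error Bound (Theorem 4.1). In § 5 we prove the Tame Error Bound (Theorem 5.1). In § 6 we give a method for constructing acute barriers (Theorem 6.2). In § 7 we apply it twice. Theorem 7.1 shows that the Tame Error Bound is sharp for large $\theta\ge n^2$, and Theorem 7.2 shows that it fails without tameness.

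> [Weight Lemma] **with** [Helton–Vinnikov Theorem] ⟹ [Hyperbolic Error Bound]
>
> [Weight Lemma] **and** [Gap Lemma] **and** [Growth Lemma] ⟹ [Tame Error Bound]
>
> [Barrier Construction Theorem] ⟹ [sharpness for large $\theta\ge n^2$] **and** [no rate without tameness]

FIG. 1. Dependence of the main results.

## 4. Proof of the Hyperbolic Error Bound.

A form $P$ of degree $\theta$ is *hyperbolic* with respect to $\mathbf e$ if $P(\mathbf e)>0$ and, for every $x$, the roots $\lambda_1(x)\le\dots\le\lambda_\theta(x)$ of $\lambda\mapsto P(\lambda\mathbf e-x)$ are real. These roots are the *eigenvalues* of $x$. The *hyperbolicity cone* is $K=\{x:\lambda_1(x)\ge0\}$, which we assume to be pointed. The barrier $-\ln P$ is $\theta$-normal and has negative curvature [3], so it is acute.

THEOREM 4.1. (Hyperbolic Error Bound) *If $K$ is a hyperbolicity cone of degree $\theta$ and $V\ne\{0\}$ is a subspace, then $(K,V)$ has exponent $2^{1-\min\{\theta,\dim V\}}$.*

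By § 2.1, this is best possible in terms of either $\theta$ or $\dim V$.

We use the theorem of Helton and Vinnikov [4], in the form given in [6]: for any $x,u\in E$ there are real symmetric $\theta\times\theta$ matrices $X,U$ with

$$P(\lambda\mathbf e+\alpha x+\beta u)=P(\mathbf e)\det(\lambda I+\alpha X+\beta U).$$

In particular, each $\lambda_i$ is nondecreasing for $\preceq$, and hence $1$-Lipschitz for $|\cdot|_{\mathbf e}$.

LEMMA 4.2. *If $x\pm u\in K$ and $|x|_{\mathbf e}\le1$, then $u$ has at least $i$ eigenvalues of modulus at most $\lambda_i(x)^{1/2}$.*

*Proof.* We have $-X\preceq U\preceq X\preceq I$ as matrices. For unit vectors $y,z$ this gives

$$|y^TUz|^2\le(y^TXy)(z^TXz)\le z^TXz.$$

So $\|Uz\|\le\lambda_i(x)^{1/2}$ for all unit $z$ in the span of the first $i$ eigenvectors of $X$. The min-max principle gives the claim. □

*Proof of Theorem 4.1.* If $K\cap V=\{0\}$, then compactness gives exponent $1$. Assume otherwise, and apply Lemma 3.3 to

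$$S_\tau=\{x\in K:|x|_{\mathbf e}\le1,\ \operatorname{dist}(x,V)\le e^{-\tau}\}.$$

For $j\ge0$ let $V_j=\bigoplus_{w<2^{-j}}E_w$. Since $\operatorname{dist}(u,V)\le2e^{-\tau}N_\tau(u)$, we have $V_j\subset V$. Since $N_\tau$ stays bounded at each point of $K\cap V$, we have $K\cap V\subset V_j$. By (3.5), each point of $S_\tau$ is within $e^{-2^{-j}\tau+o(\tau)}$ of $V_j$.

Let $M_j$ be the least multiplicity of the eigenvalue $0$ among the points of $V_j$. As $V_j$ contains a nonzero point of $K$, we have $M_j\le\theta-1$ and $\dim V_j\ge1$.

*Case 1: some $v_0\in K\cap V_j$ has multiplicity exactly $M_j$.* Put $\delta=\lambda_{M_j+1}(v_0)>0$. Let $x\in K$, $v\in V_j$ and $\eta=|x-v|_{\mathbf e}>0$. Set $v'=v+(2\eta/\delta)v_0$. Since $v+\eta\mathbf e\in K$, monotonicity gives $\lambda_{M_j+1}(v')\ge\eta$. But $v'\in V_j$ has at least $M_j$ zero eigenvalues, so it has no negative ones. Thus $v'\in K\cap V$ and $\|x-v'\|=O(\eta)$.

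It follows that $\mathcal E(\epsilon)\le\epsilon^{2^{-j}-o(1)}$. Since $\mathcal E$ is semialgebraic, its Puiseux expansion gives $\mathcal E(\epsilon)=O(\epsilon^{2^{-j}})$.

*Case 2: there is no such $v_0$.* Each $v\in V_j$ then has either $M_j+1$ zero eigenvalues, or $M_j$ zero eigenvalues and a negative one. So $\lambda_{M_j+1}\le0$ on $V_j$, and

$$\lambda_{M_j+1}(\hat x_\tau)\le e^{-2^{-j}\tau+o(\tau)}.$$

Let $u\in V_{j+1}$. By (3.4), $|u|_{\hat x_\tau}\le e^{w\tau+o(\tau)}$ for some $w<2^{-j-1}$. By Lemma 4.2, $u$ has $M_j+1$ eigenvalues of modulus at most $e^{(w-2^{-j-1})\tau+o(\tau)}$. Letting $\tau\to\infty$ shows that they vanish. Hence $M_{j+1}>M_j$, and so $\dim V_{j+1}<\dim V_j$.

Case 1 must therefore occur for some $j\le\min\{\theta,\dim V\}-1$. □

## 5. Proof of the Tame Error Bound.

THEOREM 5.1.(Tame Error Bound) *There is an absolute constant $C$ with the following property. If $K\subset\Re^n$ is tame and has an acute $\theta$-normal barrier, then for every subspace $V$ the pair $(K,V)$ has exponent $(2\theta)^{-C\min\{n,\theta\}}$.*

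The barrier itself need not be tame. Throughout this section $F$ is acute and $R=60\theta$.

Eigenvalues are no longer available. In their place we use the *mass*

$$m(d,b)=\langle g(d+b),b\rangle=\theta-\langle g(d+b),d\rangle\qquad(d\in K^\circ,\ b\in K).$$

On the orthant, $m(d,b)=\sum b_i/(d_i+b_i)$, which roughly counts the coordinates where $b$ dominates $d$. In general $0\le m\le\theta$ and $m(\lambda d,\lambda b)=m(d,b)$. By (3.3), $m$ is nonincreasing in $d$ and nondecreasing in $b$.

### 5.1. Two ways of losing mass.

The first lemma will rule out long gaps between weights. The second will bound the number of well-separated weights.

LEMMA 5.2. (Gap Lemma) *Let $d\preceq b\preceq a$ be in $K^\circ$. Let $\Lambda\ge R$, $0<\eta\le1$ and $0\le\epsilon\le\eta\Lambda^{-2}$. Suppose that*

$$|v|_d\le\Lambda,\qquad v+\epsilon a\in K,\qquad v+b/\Lambda\notin K.$$

*Then $m(d,\eta\Lambda^{-R^2}b)\le m(d,\eta a)-\frac13$.*

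*Proof.* For $k\ge0$ let $\sigma_k=\eta R^{-k}/(2\Lambda)$, and let $\lambda_k$ be the least $\lambda$ with $v+\lambda d+\sigma_kb\in K$. The $\lambda_k$ are nondecreasing, and the hypotheses place them in $[1/(2\Lambda),\Lambda]$.

Take the first $k$ with $\lambda_{k+1}\le(1+1/R)\lambda_k$, and write $\lambda=\lambda_k$, $\sigma=\sigma_k$. Since $(1+1/R)^k\le2\Lambda^2$, we have $k\le6R\ln\Lambda$. Hence

$$\sigma/(3\Lambda)\ge\eta\Lambda^{-6R\ln R-3}\ge\eta\Lambda^{-R^2}.\tag{5.1}$$

Put

$$z=v+(1+2/R)\lambda d,\qquad y=z+\sigma b,\qquad y'=z+(\lambda\eta+\epsilon)a.$$

Then $y\in K^\circ$, and

$$y\preceq y',\qquad y\preceq3\Lambda d+\sigma b,\qquad \lambda(d+\eta a)\preceq y'.\tag{5.2}$$

The point $y-(2\lambda/R)d$ is on the boundary of $K$, so (3.1) gives $\langle g(y),d\rangle\ge R/(2\lambda)$. On the other hand, (3.3) and (5.2) give $\langle g(y'),d\rangle\le\theta/\lambda$.

By the choice of $k$, the vector $h=z-(\lambda/R)d+(\sigma/R)b$ lies in $K$. Let

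$$m_1=\langle g(y),\sigma b\rangle,\qquad m_2=\langle g(y'),(\lambda\eta+\epsilon)a\rangle.$$

Then $\langle g(y)-g(y'),z\rangle=m_2-m_1$, and therefore

$$0\le\langle g(y)-g(y'),h\rangle\le m_2-m_1-\frac12+\frac\theta R+\frac{m_1}R.$$

As $m_1\le\theta+m_1/R$, which follows from $\sigma b\preceq y+(\sigma/R)b$, the last term is at most $1/59$. Finally, (5.1) and (5.2) give

$$m_1\ge m(d,\eta\Lambda^{-R^2}b),\qquad m_2\le\Big(1+\frac{\epsilon}{\lambda\eta}\Big)m(d,\eta a)\le m(d,\eta a)+\frac{2\theta}\Lambda .$$

Since $\frac12-\frac1{60}-\frac1{59}-\frac1{30}>\frac13$, the lemma follows. □

LEMMA 5.3. (Growth Lemma) *Let $d\preceq b\preceq a$ be in $K^\circ$ and $0<\eta\le1$. Suppose that $u\ne0$ satisfies*

$$|u|_d\le\Lambda|u|_b,\qquad |u|_a\le\frac{\eta}{20\sqrt\theta}\,|u|_b .$$

*Then $m(d,\eta(2\Lambda)^{-R}b)\le m(d,2\eta a)-\frac1{60}$.*

*Proof.* Let $\eta_k=\eta R^{-k}$. The numbers $|u|_{d+\eta_kb}$ are nondecreasing and lie between $|u|_b/2$ and $\Lambda|u|_b$. Take the first $k$ for which the next number is at most twice the current one. Then $2^k\le2\Lambda$, so $\eta_k\ge\eta(2\Lambda)^{-R}$. Put

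$$y=d+\eta_{k+1}b,\qquad y'=d+\eta_kb,\qquad y''=d+\eta a.$$

Normalize $u$ so that $|u|_y=\frac12$. Then $\|u\|_{y'}\ge\frac14$. Also $|u|_b\le1$, so $\|u\|_{y''}\le\sqrt\theta\,|u|_a/\eta\le\frac1{20}$.

Let $\Psi(z)=F(y'+z)-F(y''+z)$. By (3.2),

$$\Psi(u)+\Psi(-u)-2\Psi(0)\ge0.05 .$$

By (3.3), $\Psi$ is nonincreasing for $\preceq$. Since $-y/2\preceq\pm u$, the left-hand side is at most

$$2\big(\Psi(-y/2)-\Psi(0)\big)=2\int_{1/2}^1\big[m(sy,y''-y)-m(sy,y'-y)\big]\frac{ds}s .$$

For $\frac12\le s\le1$, the first mass is at most $m(d/2,\eta a)=m(d,2\eta a)$. The second is at least

$$m(y,y'-y)=(1-1/R)\,m(d,\eta_kb)\ge m(d,\eta_kb)-\tfrac1{60}.$$

Since $0.05/(2\ln2)>\frac1{30}$, the lemma follows. □

### 5.2. Counting the weights.

We first treat the case $V=\ker c$ with $0\ne c\in K^*$. Fix $\xi$ in the interior of $K^*$, and apply Lemma 3.3 to

$$S_\tau=\{x\in K:\xi(x)\le1,\ c(x)\le e^{-\tau}\}.$$

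Since $|c(u)|\le e^{-\tau}N_\tau(u)$, the form $c$ vanishes on $E_w$ for every $w<1$.

Define

$$x_\tau=\int_\tau^\infty(1+\sigma)^{-2}\,\hat x_\sigma\,d\sigma .$$

This is a decreasing path with $x_\tau\in S_\tau\cap K^\circ$. If $x_\tau\pm u\in K$, then $(x_\tau\pm u)/2\in S_\tau$. Hence $N_\tau(u)\le|u|_{x_\tau}$. For $\tau\le\sigma\le\tau+1$, (3.4) gives $\hat x_\tau\preceq e(n+1)\hat x_\sigma$. Hence $\hat x_\tau\preceq e^{o(\tau)}x_\tau$, and

$$|u|_{x_\tau}=e^{o(\tau)}\sum_we^{w\tau}\|u_w\|.\tag{5.3}$$

Let $S_\infty=\bigcap S_\tau$, and let $\delta(\tau)=\max_{p\in S_\tau}\operatorname{dist}(p,S_\infty)$. This function decreases to $0$. By tameness, $\delta(\tau)=e^{-\beta\tau+o(\tau)}$ for some $\beta\in[0,1]$. We must bound $\beta$ from below.

LEMMA 5.4. *If $\beta<w\le R^{-4}$, then the interval $(w,R^4w)$ contains a weight.*

*Proof.* The difference $\delta(\tau)-\delta(\tau+1)$ is tame in $e^{-\tau}$, so it also has an exponential rate of decay. That rate is at most $\beta$, because these differences sum to $\delta(\tau)$. So for large $\tau$ there is $p\in S_\tau$ with

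$$\operatorname{dist}(p,S_{\tau+1})\ge\delta(\tau)-\delta(\tau+1)\ge e^{-w\tau}.\tag{5.4}$$

Suppose that $(w,R^4w)$ contains no weight. For large $T$ set

$$M=\lfloor3\theta\rfloor+1,\qquad a_k=x_{2kT},\qquad d=a_M,\qquad\Lambda=e^{3MwT},\qquad\epsilon=\Lambda^{-MR^2}.$$

Fix $0\le k<M$. Choose $p$ as in (5.4) with $\tau=(2k+1)T$, and let $v$ be the sum of its components of weight at most $w$. Note that $3M^2R^2<R^4$. By (3.5) and (5.3),

$$|v|_d\le e^{2MwT+o(T)}\le\Lambda,\qquad |p-v|_{a_k}\le e^{-R^4wT+o(T)}\le\epsilon .$$

In particular $v+\epsilon a_k\in K$.

We claim that $y=v+a_{k+1}/\Lambda$ is not in $K$. We have $\|y-p\|=O(1/\Lambda)$. Since $c(v)=0$, we also have $c(y)\le e^{-\tau-1}$. If $y\in K$, then $y/\max\{1,\xi(y)\}$ is a point of $S_{\tau+1}$ within $O(1/\Lambda)$ of $p$. This contradicts (5.4).

The Gap Lemma, with $\eta=\Lambda^{-kR^2}$, now gives

$$m(d,\Lambda^{-(k+1)R^2}a_{k+1})\le m(d,\Lambda^{-kR^2}a_k)-\tfrac13 .$$

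Summing over $k$, the mass falls by $M/3>\theta$, which is impossible. □

LEMMA 5.5. *If $w_1,\dots,w_J$ are positive weights with $w_{j+1}\ge R^2w_j$, then $J\le R$.*

*Proof.* For large $T$ set

$$L_j=2^{1-j}T,\qquad a_j=x_{T-L_j},\qquad d=x_T,\qquad\Lambda_j=e^{w_jL_j},\qquad\eta_j=e^{-w_jL_j/4}.$$

Let $0\ne u\in E_{w_j}$. By (5.3), both $|u|_d/|u|_{a_{j+1}}$ and $|u|_{a_{j+1}}/|u|_{a_j}$ equal $e^{w_jL_j/2+o(T)}$. The Growth Lemma therefore gives

$$m\big(d,\eta_j(2\Lambda_j)^{-R}a_{j+1}\big)\le m(d,2\eta_ja_j)-\tfrac1{60}.$$

Since $w_{j+1}/8>(R+\frac14)w_j$, we have $2\eta_{j+1}\le\eta_j(2\Lambda_j)^{-R}$. So these inequalities can be chained, and $J/60\le\theta$. □

*Proof of Theorem 5.1.* Suppose that $\beta<R^{-4N}$. By Lemma 5.4, each interval $(R^{-4j},R^{-4(j-1)})$ with $1\le j\le N$ contains a weight. Thus $N\le n$. Applying Lemma 5.5 to every other one of these weights gives $N\le2R$. Therefore

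$$\beta\ge(60\theta)^{-4(\min\{n,\,120\theta\}+1)},\tag{5.5}$$

and $(K,\ker c)$ has every exponent smaller than $\beta$.

For a general subspace $V$, fix $\mathbf e\in K^\circ$ and consider the tame cone

$$K'=\{(v,t)\in V\times\Re:t\ge0,\ v+t\mathbf e\in K\}.$$

It has the acute $(\theta+1)$-normal barrier $F(v+t\mathbf e)-\ln t$, and its face $t=0$ is $K\cap V$. If $x\in K$ is within $\epsilon$ of $v\in V$, then $(v,t)\in K'$ for some $t=O(\epsilon)$. So the theorem follows from (5.5), applied to $K'$ with $c=t$. □

*Remark.* By [8] and Proposition 3.2, it follows that no normal barrier for the exponential cone satisfies the Scaling Separation Duality.

## 6. Construction of acute barriers.

We add nonlinear constraints to a cone, using barrier terms that vanish away from their own boundaries. Infinitely many constraints can then share a bounded parameter, provided that few of them are nearly tight at any one point.

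DEFINITION 6.1. *Let $Q\ge2$. A concave function $f:(0,\infty)\to(0,\infty)$ is "$Q$-regular at $z_0$" if it is $C^3$ on $[z_0/3,3z_0]$ and satisfies there*

$$\frac1Q\le\frac{zf'}f\le1-\frac1Q,\qquad\frac1Q\le-\frac{z^2f''}f\le Q,\qquad\Big|\frac{z^3f'''}f\Big|\le Q .$$

THEOREM 6.2. (Barrier Construction Theorem) *Let $K_0$ have an acute $\theta_0$-normal barrier $F_0$, and let $s,t,q_1,q_2,\ldots$ be nonzero elements of $K_0^*$. Let $f_1,f_2,\ldots$ be positive concave functions on $(0,\infty)$. Put $\Omega_j=s\,f_j(t/s)$, extended by continuity, and*

$$K=\{x\in K_0:q_j(x)\le\Omega_j(x)\text{ for all }j\}.$$

*Assume the following.*

(i) *Some point of $K_0^\circ$ satisfies all the constraints strictly.*

(ii) *At each $x\in K\cap K_0^\circ$, at most two indices satisfy $q_j(x)\ge\Omega_j(x)/2$, and for these $f_j$ is $Q$-regular at $t(x)/s(x)$.*

*Then $K$ has an acute normal barrier with parameter at most $Q^{O(1)}\theta_0$.*

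*Proof.* Define $\chi(z)=\int_z^1(1-r)^3\,dr/r$ for $0<z\le1$, and $\chi(z)=0$ for $z\ge1$. This function is $C^3$ and satisfies $\chi''\ge-\chi'\ge0$. On $(0,1]$, $\chi(z)+\ln z$ is a polynomial. For numbers $L\ge10$ and $M$ to be chosen, put

$$u_j=\ln\frac{\Omega_j}{q_j},\qquad\Phi_j=\chi(Lu_j),\qquad F_1=F_0-\ln s-\ln t,\qquad F=MF_1+\sum_j\Phi_j .$$

Each $\Omega_j$ is homogeneous and nondecreasing in $s$ and $t$. So the $u_j$ are equicontinuous at every point of $K_0^\circ$. With (i) and (ii), this shows that $K^\circ$ is the subset of $K_0^\circ$ where all the constraints are strict. It also shows that at most two $\Phi_j$ are nonzero near any point of $K^\circ$. Thus $F$ is $C^3$, logarithmically homogeneous of degree $M(\theta_0+2)$, and tends to $\infty$ at the boundary of $K$.

Fix $x\in K^\circ$ and an index with $u_j(x)<1/L$, and drop the index. Rescale so that $s(x)=t(x)=f(1)=1$. Put $\alpha=f'(1)$, $\kappa=-f''(1)$ and $G=\Omega-q$. For a direction $h$, write

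$$h_s=s(h),\quad h_t=t(h),\quad h_q=\frac{q(h)}{q(x)},\quad\bar h=\alpha h_t+(1-\alpha)h_s,\quad h_\perp=h_t-h_s .$$

At a general point, $\nabla^2\Omega[h,h]=f''(t/s)\,s^{-3}(sh_t-th_s)^2$. So at $x$,

$$\nabla\Omega[h]=\bar h,\qquad\nabla^2\Omega[h,k]=-\kappa h_\perp k_\perp,\qquad|\nabla^3\Omega[h,h,h]|\le C(|h_s|+|h_t|)h_\perp^2 .\tag{6.1}$$

Here and below, $C$ denotes numbers of size $(QL)^{O(1)}$. Near $x$,

$$\Phi+\ln G=\big[\chi(Lu)+\ln u\big]+\ln\Omega+\ln\frac{1-e^{-u}}u .\tag{6.2}$$

The derivatives of this function of orders one to three, in the coordinates $(h_s,h_t,h_q)$, are at most $C$.

*Acuteness.* We claim that, for a suitable $L=Q^{O(1)}$,

$$\nabla^2\Phi[h,k]\ge-C(h_sk_s+h_tk_t)\qquad(h,k\in K).\tag{6.3}$$

If $\bar h=0$, then $h_s=h_t=h_q=0$. So we may assume that $\bar h=\bar k=1$. All three coordinates of $h$ and of $k$ then lie in $[0,Q]$.

On the line $\bar h=1$, the quantity $1-\Omega(h)$ is a convex function of $h_\perp$. It vanishes to first order at $0$, and its second derivative is at least $1/(31Q)$ for $|h_\perp|\le\frac12$. Since $|h_\perp|\le Q$, convexity gives

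$$\nabla G[h]=1-e^{-u}h_q\ge1-\Omega(h)\ge h_\perp^2/C_1,\tag{6.4}$$

where $C_1=Q^{O(1)}$ does not depend on $L$.

Suppose first that $|h_\perp|\le\frac12$ or $|k_\perp|\le\frac12$. Then $h_sk_s+h_tk_t\ge\frac12$. With $Z=h_\perp k_\perp/G$, (6.1) and (6.4) give

$$\nabla^2(-\ln G)[h,k]=\frac{\nabla G[h]\,\nabla G[k]}{G^2}+\kappa Z\ge\frac{Z^2}{C_1^2}-Q|Z|\ge-C .$$

Together with (6.2), this proves (6.3).

Suppose next that both $|h_\perp|$ and $|k_\perp|$ exceed $\frac12$. For $L\ge8C_1$, (6.4) gives $\nabla u[h]=1-h_q\ge1/(16C_1)$, and the same holds for $k$. Also $\nabla^2u[h,k]=h_qk_q-1-\kappa h_\perp k_\perp\le2Q^3$. Hence

$$\nabla^2\Phi[h,k]\ge L\,|\chi'(Lu)|\Big(\frac L{256C_1^2}-2Q^3\Big)\ge0$$

when $L=512C_1^2Q^3$. This proves the claim.

Since $\nabla^2F_1[h,k]\ge h_sk_s+h_tk_t$, the function $F$ is acute once $M\ge2C$.

*Self-concordance.* For any $v$, put

$$A^2=\nabla^2F_1[v,v],\qquad X=|\nabla G[v]|/G,\qquad Y^2=\kappa v_\perp^2/G.$$

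By (3.1), each of $|v_s|,|v_t|,|v_q|$ is at most $A$. So (6.1) and (6.2) give

$$\nabla^2\Phi[v,v]\ge X^2+Y^2-CA^2,\qquad|\nabla^3\Phi[v,v,v]|\le2X^3+3XY^2+CAY^2+CA^3 .$$

For $M\ge2C+1$, it follows that $\nabla^2F[v,v]\ge A^2+\sum(X^2+Y^2)$, where the sum runs over the at most two nonzero terms. Therefore $|\nabla^3F[v,v,v]|\le C'\,(\nabla^2F[v,v])^{3/2}$ with $C'=Q^{O(1)}$. The multiple $C'^2F$ is the required barrier. □

## 7. Applications of the Barrier Construction Theorem.

In both examples, $V$ is the kernel of a linear form that is nonnegative on $K$. So both are instances of HP with a linear objective and $\mu=0$.

### 7.1. Sharpness of the Tame Error Bound.

THEOREM 7.1. *There are absolute constants $c,\theta_1>0$ with the following property. For $n\ge3$ and $\theta\ge\max\{n^2,\theta_1\}$, there are a semialgebraic cone $K\subset\Re^n$ with an acute $\theta$-normal barrier and a hyperplane $V$ such that $(K,V)$ has no exponent larger than $\theta^{-cn}$.*

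*Proof.* For an integer $k\ge2$, let

$$K=\{(s,z_0,\dots,z_{n-2})\ge0:z_i^k\le z_{i-1}s^{k-1},\ 1\le i\le n-2\},\qquad V=\{z_0=0\}.$$

The function $z^{1/k}$ is $2k$-regular everywhere. Apply Theorem 6.2 with $K_0=\Re^3_+$ to each constraint, and add the resulting barriers. This gives an acute barrier for $K$ with parameter at most $nk^C$, for an absolute constant $C$. For $k=\lfloor\theta^{1/(2C)}\rfloor$ the parameter is at most $\theta$, and a multiple of the barrier has parameter exactly $\theta$.

The set $K\cap V$ is the nonnegative $s$-axis. The point $n^{-1/2}(1,\epsilon,\epsilon^{1/k},\epsilon^{1/k^2},\dots)$ shows that $\mathcal E(\epsilon)\ge n^{-1/2}\epsilon^{k^{2-n}}$. Finally, $k^{2-n}\le k^{-n/3}\le\theta^{-cn}$. □

By Theorem 4.1, no hyperbolicity cone in $\Re^n$ has an exponent worse than $2^{2-n}$, whatever its degree. So tame cones with the duality can be much worse than hyperbolicity cones.

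### 7.2. No rate without tameness.

THEOREM 7.2. *There is an absolute constant $\theta_*$ with the following property. Let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(\epsilon)\to0$ as $\epsilon\to0$. Then there are a cone $K\subset\Re^5$ with an acute $\theta_*$-normal barrier and a hyperplane $V$ such that*

$$\limsup_{\epsilon\to0}\ \mathcal E(\epsilon)/\omega(\epsilon)=\infty .$$

We start from a spectrahedral cone whose base has arbitrarily short edges through one vertex. As the objective decreases, one constraint confines the feasible set near such an edge for as long as we like. A second constraint then contracts the set toward the vertex, and the process repeats with a different edge. Each constraint is switched on and off only where it is redundant.

*Proof.* Use coordinates $(s,t,X)$, where $X$ is a symmetric $2\times2$ matrix. Put

$$r=\operatorname{tr}X,\qquad\ell_\zeta=X_{22}-2\zeta X_{12}+\zeta^2X_{11}\quad(0<\zeta\le1),$$

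$$K_0=\{t\ge0,\ r\le s,\ X\text{ positive semidefinite},\ X_{11}^2\le sX_{22}\}.$$

This is a hyperbolicity cone of degree six, so it has an acute $6$-normal barrier.

On $K_0$ we have $0\le\ell_\zeta\le2r$ and $X_{22}\le2\ell_\zeta+2\zeta^2X_{11}$. When $s=1$ we also have $r\le2\sqrt{X_{22}}$. Hence $r^2\le8\ell_\zeta+8\zeta^2r$, and

$$r\le3\sqrt{\ell_\zeta}+8\zeta^2\qquad(s=1).\tag{7.1}$$

*The constraints.* Let $\sigma_1=1$. Given $\sigma_i$, define

$$\rho_i=10^{-16}\sigma_i^3,\qquad c_i=\rho_i^{3/8}/200,\qquad\zeta_i=c_i/550,\qquad\nu_i=\zeta_i^8 .$$

Then choose $0<\sigma_{i+1}<\nu_i$ with $\omega(\sigma_{i+1})\le\zeta_i^2/i$. Thus $\sigma_i>\rho_i>\nu_i>\sigma_{i+1}$. Define two functions on intervals that we call their *windows*:

$$a_i(t)=\sqrt t\ \text{ on }[\rho_{i+1},\rho_i],\qquad b_i(t)=50(t/\sigma_i)^{3/4}+c_it^{1/8}\ \text{ on }[\nu_i,\sigma_i].$$

Extend each function to $[0,\infty)$ by its tangent lines at the ends of its window. On the windows, these functions satisfy the inequalities of Definition 6.1 with $Q=10$, and also $\frac18\le tf'/f\le\frac34$. Let

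$$K=\{x\in K_0:\ell_{\zeta_i}\le s\,a_i(t/s),\ \ r\le s\,b_i(t/s)\ \text{ for all }i\},\qquad V=\{t=0\}.$$

Since $a_i(t)\ge t/(2\sqrt{\rho_i})$, we have

$$a_i(t)\ge2,\quad b_i(t)\ge50\qquad(t\ge\sigma_i).\tag{7.2}$$

So hypothesis (i) of Theorem 6.2 holds at any point of $K_0^\circ$ with $s=t=1$.

*Redundancy at the ends of the windows.* Let $q\le f(t)$ be one of the constraints on the slice $s=1$, with window $[t^-,t^+]$. Let $v(t)$ be the maximum of $q$ over the points of $K$ with $s=1$ and the given $t$. We claim that

$$v(t^\pm)\le f(t^\pm)/50.\tag{7.3}$$

There are three kinds of endpoint.

- At $t=\sigma_i$, we have $r\le1\le b_i(\sigma_i)/50$.
- At $t=\rho_i$, every $\ell_\zeta$ is at most $2r\le2b_i(\rho_i)=\sqrt{\rho_i}/50$.
- At $t=\nu_i$, we have $\ell_{\zeta_i}\le\sqrt{\nu_i}=\zeta_i^4$. So (7.1) gives $r\le11\zeta_i^2=c_i\nu_i^{1/8}/50\le b_i(\nu_i)/50$.

This proves (7.3).

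The function $v$ is concave and nonnegative on $[0,\infty)$. So $v$ is nondecreasing and $v(t)/t$ is nonincreasing. For $t\le3t^-$, we obtain

$$v(t)\le\tfrac3{50}f(t^-),\qquad f(t)\ge\tfrac14f(t^-).$$

For $t\ge t^+/3$, we obtain

$$v(t)\le\tfrac3{50}f(t^+)\,t/t^+,\qquad f(t)\ge\tfrac18f(t^+)\,t/t^+ .$$

In both cases $v(t)<f(t)/2$. Therefore $q\ge f(t)/2$ can occur in $K$ only when $[t/3,3t]$ lies in the interior of the window.

The windows of the $a_i$ have disjoint interiors, and so do those of the $b_i$. Hence hypothesis (ii) holds with $Q=10$. Theorem 6.2 gives an acute barrier whose parameter is an absolute constant.

*The error.* On $K\cap V$ we have $r\le s\,b_i(0)\le s\sqrt{\rho_i}/100$ for all $i$. So $K\cap V$ is the nonnegative $s$-axis. Consider the point $p_i$ with

$$s=1,\qquad t=\sigma_{i+1},\qquad X=\zeta_i^2\begin{pmatrix}1&\zeta_i\\ \zeta_i&\zeta_i^2\end{pmatrix}.$$

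It lies in $K_0$ and has $r\le2\zeta_i^2$. It also satisfies every added constraint:

- For $j>i$, both constraints hold by (7.2).
- For $j\le i$, we have $b_j(0)\ge c_j\nu_j^{1/8}/4\ge137\zeta_i^2\ge r$.
- For $j<i$, we have $a_j(0)\ge\sqrt{\rho_i}/2\ge4\zeta_i^2\ge\ell_{\zeta_j}$.
- For $j=i$, we have $\ell_{\zeta_i}=0$.

Thus $p_i\in K$. Since $\|p_i\|\le2$, the point $p_i/2$ shows that

$$\mathcal E(\sigma_{i+1})\ge\zeta_i^2/2\ge i\,\omega(\sigma_{i+1})/2.\qquad\square$$

*Remark.* The scaling vectors of [5] show the same slow convergence. Let $\epsilon=\sigma_{i+1}$, and let $d$ minimize $\phi_\epsilon+F$, where $\phi_\epsilon=s+t+t/\epsilon$. Then $g(d)=\phi_\epsilon$, so $s(d)\le\theta_*$ and $t(d)\le\theta_*\epsilon$. Since $\phi_\epsilon(p_i)\le3$, (3.1) gives $p_i\preceq3d$. Hence $r(d)\ge i\,\omega(\epsilon)/3$.

*Remark.* Two questions remain open. First, when the dimension is unrestricted, the worst exponent of a tame cone with an acute $\theta$-normal barrier lies between $(2\theta)^{-O(\theta)}$ and $2^{-\Omega(\theta)}$, and we have not closed this gap. Second, we have shown only that the barriers of § 7 are acute. We do not know whether Theorem 7.2 holds for barriers with negative curvature.
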